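# Mirror Descent Is Optimal for Strongly Convex Losses Only in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

With a suitable mirror map, online mirror descent is nearly minimax optimal for convex Lipschitz losses in every normed geometry. Sridharan (2012) states that this optimality extends to strongly convex losses and to certain uniformly convex losses. We show that it does not, and we determine what mirror descent can achieve.

For $\sigma$-strongly convex losses on the unit ball of a space $E$, the smallest cumulative regret over all mirror maps and nonincreasing step sizes has asymptotic order $d_E^2\log n/\sigma$. Here $d_E$ is the Banach–Mazur distance from $E$ to Hilbert space. The minimax regret is $O(\log n/\sigma)$ for every $E$. Thus mirror descent has logarithmic regret exactly when $E$ is isomorphic to a Hilbert space.

We also find the exact exponents in $\ell_p$ for every order of uniform convexity. They are worse than the minimax exponents for every $p\ne2$, even with non-monotone step sizes.

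## 1 Introduction

Mirror descent adapts to the geometry of a learning problem through its mirror map. The universality theorem of [1, 2] says that, for convex Lipschitz losses, this freedom suffices to match any online algorithm up to logarithmic factors. Curved losses allow faster rates, and [1, Sections 6.2 and 7.4.2] extends the optimality claim to them. In particular, it states an average regret of $O(\log n/n)$ for strongly convex losses in a general norm.

We prove that universality stops short of this case:

**On strongly convex losses and over long horizons, no mirror map run with nonincreasing step sizes beats gradient descent in the best Euclidean norm by more than a constant factor.**

The proof reads the curvature of the mirror map off the regret. If the map curves too much in some direction, the iterate cannot follow a small displacement of the optimum. If it curves too little in some direction, the adversary can make the iterate oscillate. Small regret therefore bounds the curvature on both sides, and this forces the norm to be nearly Euclidean.

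Section 2 sets up the problem and Section 3 states the two curvature tests. Section 4 derives the main theorems, and Section 5 gives examples. The lemmas are proved in Section 6, and Section 7 discusses the scope of the results.

### 1.1 Main Contributions

1. **A characterization of Hilbert space.** For strongly convex losses, we determine the best asymptotic regret of mirror descent up to an absolute constant (Theorem 6).
2. **Exact rates in $\ell_p$.** For $q$-uniformly convex losses, we determine the best exponent of mirror descent (Theorem 8). For $q=2$ and $1<p<2$, its best average regret is $n^{-2/(4-p)}$, whereas another first-order method attains $\log n/n$.

The lower bounds assume no quantitative convexity or smoothness of the mirror map. The map may depend on the horizon and may grow with time as in [1].

### 1.2 Bibliographic Notes

For linear losses on symmetric sets, Gatmiry, Schneider and Jegelka [3] sharpened the universality theorem to a constant factor at the $\sqrt n$ rate.

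For strongly convex losses, logarithmic regret of Euclidean gradient descent is due to Hazan, Agarwal and Kale [4]. Following the leader has logarithmic regret in every norm [5]. Fast rates for mirror descent are usually proved under strong convexity relative to the mirror map [5, 6], or under a quadratic upper bound on the Bregman divergence [7]. Juditsky and Nesterov [8] treat uniformly convex minimization by restarting with recentered prox-functions.

A space carrying a strongly convex function with Lipschitz gradient is known to be isomorphic to a Hilbert space. This goes back to Kwapień's theorem [9]; see [10]. That fact restricts one way of analyzing mirror descent. Our contribution is to derive two-sided curvature bounds from the regret itself, so that the restriction applies to the algorithm.

Earlier lower bounds concern quadratic maps [11], particular maps with varying step sizes [12], or alternation between two given maps [13]. We know of no earlier lower bound for strongly convex losses that separates all mirror maps from the minimax rate. Our upper bounds are routine uses of the analyses in [6, 14].

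## 2 Problem Setup

### 2.1 Uniformly Convex Losses

Let $E$ be a real reflexive Banach space with closed unit ball $\mathcal H$, and let $q\ge2$. A continuous convex function $\ell$ on $E$ is *$(\sigma,q)$-uniformly convex* on a set $S$ if
$$
\ell(u)\ge \ell(h)+\langle g,u-h\rangle+\sigma\|u-h\|^q
\qquad(u,h\in S,\ g\in\partial\ell(h)).
$$
The case $q=2$ is strong convexity. Let $\mathcal Z$ be the class of losses that are $(\sigma,q)$-uniformly convex on $\mathcal H$ and whose subgradients on $\mathcal H$ have dual norm at most one.

Throughout, we assume that there is a $(1,q)$-uniformly convex function $f$ on $E$ and a constant $K\ge1$ with
$$
0\le f(h)\le K\|h\|^q,\qquad 0<\sigma\le \frac{36^{-q}}{3000K}. \tag{1}
$$
Functions of this kind are constructed from martingale type in [1, Section 7.3], and one exists in every finite-dimensional space. In $\ell_p$ with $1<p<\infty$ and $q\ge\max\{p,2\}$, a multiple of $\|h\|^q$ qualifies [15].

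The worst-case average regret of an algorithm is
$$
\mathrm{Reg}_n=\sup_{\ell_1,\dots,\ell_n\in\mathcal Z}\ \sup_{u\in\mathcal H}\ \frac1n\sum_{t=1}^n\big(\ell_t(h_t)-\ell_t(u)\big).
$$
The value $\mathcal V_n$ is its infimum over all online algorithms.

### 2.2 Mirror Descent Methods

**Definition 1.** A *mirror descent method* consists of a starting point $h_1\in\mathcal H$, step sizes $\eta_t>0$, and lower semicontinuous convex maps $\Psi_t:E\to(-\infty,\infty]$, all fixed before play. Given $g_t\in\partial\ell_t(h_t)$, it sets
$$
h_{t+1}=\operatorname*{argmin}_{h\in\mathcal H}\ \eta_t\langle g_t,h\rangle+\Delta_t(h|h_t), \tag{2}
$$
where $\Delta_t(u|h)=\Psi_t(u)-\Psi_t(h)-\langle\nabla\Psi_t(h),u-h\rangle$.

Each $\Psi_t$ is bounded on $\frac12\mathcal H$ and is finite and Gateaux differentiable on a common open convex set $U\supseteq\operatorname{int}\mathcal H$. The update is well defined: $h_1\in U$, and (2) always has a unique solution, which lies in $U$. Finally, on $U\times U$,
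$$
\Delta_t\le\Delta_{t+1}\le\tfrac{t+1}{t}\,\Delta_t. \tag{3}
$$

Condition (3) holds for every fixed map. It also holds for $\Psi_t=\Psi+t\psi$ with $\Psi,\psi$ convex, which is the form used in [1]. The definition covers both Bregman projection and maps that are steep at the boundary.

Let $\mathrm{MD}_n$ be the infimum of $\mathrm{Reg}_n$ over these methods, and let $\mathrm{MD}^\downarrow_n$ be the infimum over those with nonincreasing step sizes. All parameters may depend on $n,\sigma,q$ and $E$.

We use two standard facts. Every Bregman divergence satisfies
$$
\langle\nabla\Psi(h)-\nabla\Psi(b),\,b-w\rangle=\Delta(w|h)-\Delta(w|b)-\Delta(b|h). \tag{4}
$$
The optimality condition for (2) gives, for $w\in\mathcal H\cap U$,
$$
\Delta_t(w|h_{t+1})\le\Delta_t(w|h_t)-\Delta_t(h_{t+1}|h_t)+\eta_t\langle g_t,w-h_{t+1}\rangle. \tag{5}
$$

## 3 Regret and the Curvature of the Mirror Map

Fix a mirror descent method and a horizon $n$. Put $\mu=4^q\sigma$. For a sequence of gradients and the resulting iterates, define the adversary's *payoff* against $u$ by
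$$
P_T(u)=\sum_{t=1}^T\Big(\langle g_t,h_t-u\rangle-\mu\|h_t-u\|^q\Big).
$$
The first lemma lets the adversary choose gradients instead of losses.

**Lemma 1.** If $T\le n$ and $\|g_t\|_*\le\frac12$ for all $t\le T$, then $P_T(u)\le n\,\mathrm{Reg}_n$ for every $u\in\mathcal H$.

From now on, fix any $R\ge\max\{1,n\,\mathrm{Reg}_n\}$. The adversary can *wait* by choosing $g_t=0$, which leaves the iterate unchanged. It can also make the method take a proximal step toward a chosen point.

**Lemma 2.** Let $u\in\mathcal H$ and $0<\gamma\le\frac12$. In any round there is a gradient with $\|g_t\|_*\le\gamma$ for which $h_{t+1}$ minimizes $\eta_t\gamma\|h-u\|+\Delta_t(h|h_t)$ over $\mathcal H$. It satisfies
$$
\|h_{t+1}-u\|\le\|h_t-u\|,\qquad
\langle g_t,h_t-u\rangle\ge\langle g_t,h_{t+1}-u\rangle=\gamma\|h_{t+1}-u\|. \tag{6}
$$
We call this move a *pull toward $u$ of strength $\gamma$*. If $T\le n$ and rounds $1,\dots,T$ are pulls toward $a$ of strength $\frac12$, then
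$$
P_T(a)\ge-\tfrac12,\qquad \sum_{t=1}^{T+1}\|h_t-a\|\le8R,\qquad \|h_{T+1}-a\|\le\frac{8R}{T+1}.
$$

Both curvature tests take place within a window of rounds.

**Definition 2.** For even $m\ge4$ with $3m/2\le n$, let $W=\{m,\dots,3m/2-1\}$ and $\rho=(R/(\mu m))^{1/q}$. The window $W$ is *admissible* if
$$
\rho\le\tfrac1{40},\qquad m\rho\ge C_0R\log^2m, \tag{7}
$$
where $C_0$ is a sufficiently large constant depending only on $q$. Set $N=\lfloor m/50\rfloor$ if the step sizes are nonincreasing, and $N=\lfloor m/(100\log m)\rfloor$ otherwise. Let $\eta$ be the $N$th smallest step size in $W$.

In an admissible window, $N\rho\ge C_0R\log m/200$. We abbreviate $\Delta=\Delta_m$. By (3), $\Delta\le\Delta_t\le\frac32\Delta$ for $m\le t\le3m/2$.

We measure curvature by the second difference
$$
J(a,v)=\Psi_m(a+v)+\Psi_m(a-v)-2\Psi_m(a)=\Delta(a+v|a)+\Delta(a-v|a).
$$
For every positive integer $k$,
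$$
J(0,kv)=\sum_{|j|<k}(k-|j|)\,J(jv,v), \tag{8}
$$
and the weights sum to $k^2$.

The first test bounds the curvature from above.

**Lemma 3.** There is a constant $C_1=C_1(q)$, independent of $C_0$, such that the following holds in every admissible window, with $L=C_1\eta R/\rho$. If $\|a\|\le\frac14$, $\|h-a\|\le\rho$ and $t\in W$, then
$$
\|\nabla\Psi_t(h)-\nabla\Psi_t(a)\|_*\le L.
$$

Together with (8), this gives
$$
J(a,v)\le2L\rho\quad(\|a\|\le\tfrac14,\ \|v\|\le\rho),\qquad
J(0,z)\le 2L/\rho\quad(\|z\|\le\tfrac18). \tag{9}
$$

Call three consecutive rounds $t-1,t,t+1$ a *regular triple* if
$$
\eta\le\eta_t\le2\min\{\eta_{t-1},\eta_{t+1}\}.
$$

**Lemma 4.** Every admissible window contains $2N$ disjoint regular triples.

The second test turns a single direction of small curvature into regret.

**Lemma 5.** Let $W$ be admissible. Suppose that $\|a\|\le\frac18$, $s=\|v\|\in[m^{-2},\frac18]$, and
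$$
J(a,v)\le\eta s/400.
$$
If $r=\|h_m-a\|\le\rho$, then gradients of norm at most $\frac12$ can be chosen in $W$ so that $\|h_{3m/2}-a\|\le r$ and these rounds add at least
$$
Ns/2000-m\mu r^q
$$
to the payoff against $a$.

## 4 Main Result: Suboptimality of Mirror Descent Outside Hilbert Space

### 4.1 Strongly Convex Loss Case

Let $d_E\in[1,\infty]$ be the infimum of all $D$ for which some inner-product norm satisfies $|h|\le\|h\|\le D|h|$ on $E$. It is classical that $d_E=\sup_F d_F$, where $F$ ranges over the finite-dimensional subspaces of $E$ [16].

**Theorem 6.** There is an absolute constant $c>0$ such that, whenever (1) holds with $q=2$,
$$
c\,\frac{d_E^2}{\sigma}\ \le\ \liminf_{n\to\infty}\frac{n\,\mathrm{MD}_n^\downarrow}{\log n}\ \le\ \limsup_{n\to\infty}\frac{n\,\mathrm{MD}_n^\downarrow}{\log n}\ \le\ \frac{d_E^2}{4\sigma}.
$$
In contrast, $\mathcal V_n\le(1+\log n)/(\sigma n)$. In particular, $\mathrm{MD}_n^\downarrow=O(\log n/n)$ if and only if $E$ is isomorphic to a Hilbert space.

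*Proof.* **Upper bounds.** These are known. If $|h|\le\|h\|\le D|h|$, the losses are $(\sigma,2)$-uniformly convex for $|\cdot|$ and have Euclidean gradient norm at most $D$. Gradient descent with $\eta_t=1/(2\sigma t)$ then has cumulative regret at most $D^2(1+\log n)/(4\sigma)$ [4].

If instead $h_{t+1}$ minimizes $\sum_{i\le t}\ell_i$ over $\mathcal H$, then
$$
\sigma t\|h_t-h_{t+1}\|^2\le\ell_t(h_t)-\ell_t(h_{t+1})\le\|h_t-h_{t+1}\|.
$$
The be-the-leader inequality $\sum_t\ell_t(h_{t+1})\le\sum_t\ell_t(u)$ gives the bound on $\mathcal V_n$.

**Lower bound.** Fix a nonzero finite-dimensional subspace $F$, and let $n$ be large in terms of $F$ and $\sigma$. It suffices to show that every method with nonincreasing step sizes has $n\,\mathrm{Reg}_n\ge c\,d_F^2\log n/\mu$. We may therefore assume
$$
n\,\mathrm{Reg}_n\le R:=d_F^2\log n/\mu.
$$
Consider the windows for which $m$ is a power of two in $[n^{2/3},n/2]$. For large $n$ they are disjoint and admissible, and there are at least $\frac13\log n$ of them.

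Draw $a$ from a fixed smooth density on $F$ supported in $\frac1{16}\mathcal H$. In one of these windows, put
$$
\Gamma=2L/\rho=2C_1\eta\mu m,\qquad G(y)=\mathbb E\,\Delta(a+y|0)\quad(y\in F,\ \|y\|<\tfrac1{16}).
$$
By (9), $0\le\Delta(z|0)\le\Gamma$ on $\frac18\mathcal H$. Differentiating the density shows that $G$ is smooth, with third derivatives bounded by $\Gamma$ times a constant depending only on $F$. Let $Q$ be its Hessian quadratic form at zero. Taylor's theorem gives, for $v\in F$ with $\|v\|<\frac1{16}$,
$$
|\mathbb EJ(a,v)-Q(v)|\le C_F\Gamma\|v\|^3. \tag{10}
$$

For $\|v\|=\rho$, (9) gives $\mathbb EJ(a,v)\le\Gamma\rho^2$. Hence $Q(e)\le\Gamma(1+C_F\rho)\le2\Gamma$ for every unit vector $e\in F$. Some unit vector $e\in F$ must then satisfy
$$
Q(e)\le2\Gamma/d_F^2,
$$
since otherwise the inner-product norm $\sqrt{Q/(2\Gamma)}$ would contradict the definition of $d_F$.

Choose
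$$
s=\frac{\eta d_F^2}{2400\,\Gamma}=\frac{d_F^2}{4800\,C_1\mu m}.
$$
For large $n$, we have $s\in[m^{-2},\frac1{16})$, and (10) gives
$$
\mathbb EJ(a,se)\le3\Gamma s^2/d_F^2=\eta s/800.
$$
By Markov's inequality, $J(a,se)\le\eta s/400$ with probability at least $\frac12$. This holds in each window, with that window's $e,s,\eta$. Consequently one point $a$ satisfies the inequality in at least half of the windows.

Pull toward this $a$ with strength $\frac12$ until the first window. By Lemma 2, the iterate is then within $r=8Rn^{-2/3}$ of $a$. For large $n$, this is smaller than the radius $\rho$ of every window. Apply Lemma 5 in the favorable windows and wait in all other rounds. Since $N=\lfloor m/50\rfloor$,
$$
P_n(a)\ge c'\,\frac{d_F^2\log n}{\mu}-\frac12-2n\mu r^2
$$
for an absolute $c'>0$. The last term tends to zero, and Lemma 1 completes the proof. ∎

### 4.2 Uniformly Convex Loss Case

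For $1<p<\infty$, write $p_-=\min\{p,2\}$ and $p_+=\max\{p,2\}$. For $q\ge p_+$, define
$$
\alpha=\frac{q}{qp_+-p_-},\qquad \alpha^\star=\frac{q}{qp_+-p_+}.
$$
If $p\ne2$, then $\alpha<\alpha^\star\le1$. Constants in this subsection may depend on $p,q,\sigma$.

**Lemma 7.** Let $E=\ell_p$ with $p\ne2$. Then $\mathrm{MD}_n^\downarrow\le Cn^{-\alpha}$ and $\mathcal V_n\ge cn^{-\alpha^\star}$. An algorithm using one subgradient per round has $\mathrm{Reg}_n\le Cn^{-\alpha^\star}$ if $q>2$, and $\mathrm{Reg}_n\le C(1+\log n)/n$ if $q=2$.

**Theorem 8.** Let $E=\ell_p$ with $1<p<\infty$, $p\ne2$ and $q\ge p_+$, and assume (1). For all sufficiently large $n$,
$$
cn^{-\alpha}\le\mathrm{MD}_n^\downarrow\le Cn^{-\alpha},\qquad
\frac{cn^{-\alpha}}{\log n}\le\mathrm{MD}_n\le Cn^{-\alpha}.
$$
Thus $\mathrm{MD}_n/\mathcal V_n=n^{\alpha^\star-\alpha+o(1)}$.

The lower bounds also hold in any space satisfying (1) that contains, for every $k$, unit vectors $e_1,\dots,e_k$ with
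$$
\tfrac12k^{1/p}\le\Big\|\sum_{i=1}^k\epsilon_ie_i\Big\|\le2k^{1/p}\qquad\text{for all }\epsilon\in\{\pm1\}^k. \tag{11}
$$

*Proof.* Lemma 7 gives the upper bounds. For the lower bounds, fix a method and let $R=\max\{1,n\,\mathrm{Reg}_n\}$. We may assume $R\le n^{1-\alpha}$. The window with $m=2\lfloor n/4\rfloor$ is then admissible for large $n$. Put $s=6000R/N$. Both $\rho$ and $s$ tend to zero, and $s\ge m^{-2}$.

We claim that
$$
J(a,v)>\eta s/400\qquad(\|a\|\le\tfrac18,\ \|v\|=s). \tag{12}
$$
Otherwise, pull toward $a$ with strength $\frac12$ before the window, and then apply Lemma 5 with $r\le8R/m\le\rho$. The payoff is at least
$$
-\tfrac12+3R-m\mu\rho^q=2R-\tfrac12>R,
$$
contrary to Lemma 1.

The function $\lambda\mapsto J(0,\lambda z)$ is nondecreasing for $\lambda\ge0$. Therefore (8), (9) and (12) give
$$
c\,\eta/s\le J(0,z)\le C\eta R/\rho^2\qquad(\tfrac1{64}\le\|z\|\le\tfrac18). \tag{13}
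$$

We compare this estimate along a segment with an estimate along the edges of a cube. Set $\tau=\rho$ if $p<2$ and $\tau=s$ if $p>2$. Let $k=\lfloor(16\tau)^{-p}\rfloor$, and define $z_j=\tau\sum_{i\le j}\epsilon_ie_i$ with independent uniform signs.

By (11), $\frac1{64}\le\|z_k\|\le\frac18$. Each $z_j$ is a conditional expectation of $z_k$, so it also lies in $\frac18\mathcal H$. Symmetry and telescoping give
$$
\mathbb EJ(0,z_k)=2\big(\mathbb E\Psi_m(z_k)-\Psi_m(0)\big)=\sum_{j=1}^k\mathbb EJ(z_{j-1},\tau e_j).
$$

If $p<2$, the left side is at least $c\eta/s$ by (13), and the right side is at most $C\eta R\rho^{-p}$ by (9). If $p>2$, the left side is at most $C\eta R\rho^{-2}$ by (13), and the right side is at least $c\eta s^{1-p}$ by (12). In both cases,
$$
s^{1-p_+}\le CR\rho^{-p_-}.
$$

Let $\varepsilon=R/n$. Put $\kappa=1$ for nonincreasing step sizes and $\kappa=\log n$ otherwise. Since $s\le C\kappa\varepsilon$ and $\rho\ge c\varepsilon^{1/q}$,
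$$
\varepsilon^{\,p_+-p_-/q}\ge\frac{c}{n\kappa^{p_+-1}}.
$$
Here $p_+-p_-/q=1/\alpha$ and $(p_+-1)\alpha\le1$. Hence $R\ge cn^{1-\alpha}/\kappa$. This exceeds one for large $n$, so $R=n\,\mathrm{Reg}_n$, as required. ∎

### 4.3 Comparison with the Bound in [1]

The proof of the fast rate in [1, Section 6.5] uses
$$
\tfrac1q\|u-h_t\|^q\ge\Delta_\psi(u|h_t),
$$
whereas uniform convexity of $\psi$ gives the reverse inequality. Theorem 8 shows that no choice of $\psi$ repairs the bound. The setting of [1] differs from ours in two respects, and neither affects this conclusion.

First, the method of [1] has $\Psi_t=\Psi+t\psi$ with $\psi$ uniformly convex, uses $\eta_t=1$, and does not project. Start it at zero, where the maps constructed in [1] are minimized. Lemma 4 is then trivial. In the other arguments, every iterate lies in $\operatorname{int}\mathcal H$ by construction, except possibly the one in (16) below. For that iterate, (16) and uniform convexity give $\|h_{t+1}-b\|=O(m^{-1/(q-1)})$. The constraint is therefore never active on the sequences we use.

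Second, the losses in [1] are uniformly convex on all of $E$ and equal a fixed regularizer plus a Lipschitz function. To obtain this form, replace $F_t(h-h_t)$ in the proof of Lemma 1 by
$$
\max\{F_t(h-h_t),\ Af(h)-A'\},
$$
and treat the remaining losses in the same way. Choose $A$, and then $A'$, large in terms of $q$ and $K$. The maximum is uniformly convex. It equals its first argument on $2\mathcal H$ and its second outside a bounded set. For sufficiently small $\sigma$, each loss is therefore $\sigma Af$ plus a $1$-Lipschitz function.

The results of [1] for Lipschitz and smooth losses are not affected.

## 5 Examples

### 5.1 Example: Sequence Spaces

The table shows the rates from Lemma 7 and Theorem 8.

| Space | Order $q$ | Best mirror descent rate $\mathrm{MD}_n^\downarrow$ | Attainable first-order rate |
|---|---|---|---|
| $\ell_p$, $1<p<2$ | $2$ | $n^{-2/(4-p)}$ | $\log n/n$ |
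| $\ell_{3/2}$ | $2$ | $n^{-4/5}$ | $\log n/n$ |
| $\ell_p$, $p>2$ | $p$ | $n^{-p/(p^2-2)}$ | $n^{-1/(p-1)}$ |
| $\ell_4$ | $4$ | $n^{-2/7}$ | $n^{-1/3}$ |

The lower bounds also hold in $L_p[0,1]$ and in the Schatten class $S_p$, since both contain $\ell_p$ isometrically.

### 5.2 Example: The $\ell_1$ and Trace Norms

For $\ell_1^d$, and for $d\times d$ matrices with the trace norm, $d_E^2=d$. Condition (1) holds with $q=2$ and $K=O(\log d)$, using a squared $\ell_p$ or Schatten norm with $p-1$ of order $1/\log d$ [17].

By Theorem 6, the best cumulative regret of mirror descent with nonincreasing step sizes has asymptotic order $d\log n/\sigma$. Following the leader achieves $O(\log n/\sigma)$. A non-Euclidean mirror map removes the polynomial dependence on dimension for linear losses, but no map removes it here.

## 6 Detailed Proofs

By (1), $\mu\le9^{-q}/3000$. In particular, $\mu\|h-u\|^q\le\frac14\|h-u\|$ for $h,u\in\mathcal H$.

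**Proof of Lemma 1.** Fix the gradients, their iterates, and $u$. For each $t\le T$, choose a unit vector $e$ with $u-h_t=\|u-h_t\|e$, and a unit functional $x$ with $\langle x,e\rangle=1$. Define
$$
\Pi w=w-\langle x,w\rangle e,\qquad F_t(w)=4^q|\langle x,w\rangle|^q+2^qf(\Pi w).
$$
The scalar function $|\cdot|^q$ is $(2^{1-q},q)$-uniformly convex by Clarkson's inequality. Also,
$$
\|w\|^q\le2^q\big(|\langle x,w\rangle|^q+\|\Pi w\|^q\big).
$$
Thus $F_t$ is $(1,q)$-uniformly convex.

Moreover, $0\le F_t(w)\le2\cdot4^qK\|w\|^q$. Hence $F_t$ has derivative zero at the origin, and its subgradients on $2\mathcal H$ have norm at most $\sup_{3\mathcal H}F_t\le2\cdot12^qK$. By (1), the loss
$$
\ell_t(h)=\langle g_t,h\rangle+\sigma F_t(h-h_t)
$$
belongs to $\mathcal Z$, and its only subgradient at $h_t$ is $g_t$. Since $\Pi e=0$,
$$
\ell_t(h_t)-\ell_t(u)=\langle g_t,h_t-u\rangle-\mu\|h_t-u\|^q.
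$$
For $t>T$, use the loss $\sigma f(h-u)\in\mathcal Z$. These rounds add nonnegative regret against $u$. ∎

**Proof of Lemma 2.** By weak compactness, $\eta_t\gamma\|h-u\|+\Delta_t(h|h_t)$ has a minimizer $h'$ on $\mathcal H$. The subdifferential sum rule gives $g_t\in\gamma\,\partial\|\cdot-u\|(h')$ for which $h'$ solves (2). Thus $h_{t+1}=h'$ and $\langle g_t,h'-u\rangle=\gamma\|h'-u\|$. Comparing $h'$ with $h_t$ in each of the two minimization problems gives the inequalities in (6).

For the second statement, put $r_t=\|h_t-a\|\le2$. Then
$$
R\ge P_T(a)\ge\sum_{t=1}^T\Big(\frac{r_{t+1}}2-\frac{r_t}4\Big)\ge\frac14\sum_{t=2}^{T+1}r_t-\frac12.
$$
Hence $\sum_{t\le T+1}r_t\le4R+4\le8R$. The last claim follows because $r_t$ is nonincreasing. ∎

**Proof of Lemma 3.** Pull toward $a$ with strength $\frac12$ while the distance to $a$ exceeds $\rho$. By Lemma 2 and (7), this takes at most $8R/\rho<m$ rounds. Then wait until round $m$, and put $b=h_m$. We have $\|b-a\|\le\rho$.

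*Step 1: every nearby target can be approached.* Let $\|u-b\|\le4\rho$. Set
$$
A=33+\tfrac32\,4^q,\qquad \gamma=\frac{AR}{N\rho}\le\frac12.
$$
In $N$ rounds of $W$ with $\eta_t\le\eta$, pull toward $u$ with strength $\gamma$. Wait in the other rounds. Denote the final iterate $h_{3m/2}$ by $h^u$.

Consider the payoff against $u$. Each initial pull has $r_t=\|h_t-a\|>\rho$ and contributes at least
$$
-\tfrac52\rho-\tfrac14(r_t+5\rho)\ge-4r_t.
$$
These pulls contribute at least $-32R$ in total. All later iterates are within $4\rho$ of $u$, so their penalty terms total at most $\frac32m\mu(4\rho)^q=\frac32 4^qR$.

By (6) and Lemma 1, $N\gamma\|h^u-u\|\le AR$. Therefore
$$
\|h^u-u\|\le\rho.
$$

*Step 2: the divergence of $h^u$ from $b$ is small.* Define
$$
B=\sup\{\Delta(w|b):\|w-b\|\le3\rho\}.
$$
This is finite because the ball lies in $\frac12\mathcal H$. For $w$ in this ball and $t\in W$, we have $\|w-h_{t+1}\|\le11\rho$. By (3) and (5),
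$$
\frac{\Delta_{t+1}(w|h_{t+1})}{t+1}\le\frac{\Delta_t(w|h_t)}t+\frac{11\rho\,\eta_t\|g_t\|_*}{m}.
$$
Summing over $W$ gives $\Delta(w|h^u)\le\frac32\Delta(w|b)+17A\eta R$.

Let $\theta=\nabla\Psi_m(h^u)-\nabla\Psi_m(b)$. Taking the supremum over $w$ in (4) gives
$$
3\rho\|\theta\|_*\le B/2+17A\eta R.
$$
Consequently,
$$
\Delta(h^u|b)\le\langle\theta,h^u-b\rangle\le5\rho\|\theta\|_*\le\tfrac56B+29A\eta R=:B'.
$$

*Step 3: convexity removes the approximation error.* The closed convex set $S=\{h:\Delta(h|b)\le B'\}$ comes within $\rho$ of every $u$ with $\|u-b\|\le4\rho$. For each unit functional $x$, therefore,
$$
\sup_{h\in S}\langle x,h-b\rangle\ge3\rho.
$$
By the separation theorem, $S$ contains the ball of radius $3\rho$ about $b$. Thus $B\le B'$, which gives $B\le174A\eta R$.

For $t\in W$, the convex function $\Delta_t(\cdot|b)$ takes values in $[0,\frac32B]$ on that ball. Its gradient therefore has norm at most $3B/(2\rho)$ within distance $2\rho$ of $b$. Both $a$ and the point $h$ in the statement lie there. The lemma follows with $C_1=522A$. ∎

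**Proof of Lemma 4.** We first show that very large steps are rare. In every round, play a gradient of norm exactly $\frac12$ with $\langle g_t,h_t\rangle=\frac12\|h_t\|$. Lemma 1 with $u=0$ gives $\sum_{t\le n}\|h_t\|\le4R$. So for all but at most $32R$ rounds $t\in W$, both $h_t$ and $h_{t+1}$ lie in $\frac14\mathcal H$.

In such a round the constraint in (2) is inactive. Applying Lemma 3 along the segment between the two iterates gives
$$
\eta_t/2=\|\nabla\Psi_t(h_t)-\nabla\Psi_t(h_{t+1})\|_*\le L/\rho.
$$
By (7), $2L/\rho=2C_1\eta R/\rho^2\le m^2\eta$. Hence at most $32R\le N$ step sizes in $W$ exceed $m^2\eta$.

Suppose the step sizes are nonincreasing. The first $m/2-N$ rounds of $W$ have $\eta_t\ge\eta$ and contain at least $m/7$ disjoint triples. Such a triple, with middle round $t$, is regular unless $\eta_t>2\eta_{t+1}$. This occurs at most $N+2\log_2m$ times, leaving at least $2N$ regular triples.

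For general step sizes, let $k=\lceil2\log_2m\rceil+1$. The window contains at least $4N$ disjoint blocks of $2k+1$ consecutive rounds. At least $2N$ of them have all their step sizes in $[\eta,m^2\eta]$.

In such a block, start at the center and repeatedly move to a neighbor whose step size is less than half the current one. At most $2\log_2m\le k-1$ moves are possible. The process therefore stops at an interior round, which is the middle of a regular triple in the block. ∎

**Proof of Lemma 5.** Take the $2N$ triples from Lemma 4 in time order.

*Step 1: approach $a$ in Bregman divergence.* Pull toward $a$ with strength $\frac12$ from round $m$ through the end of the $N$th triple. Call the resulting iterate $b$. All these iterates are within $r\le\rho$ of $a$, so $\|b\|\le\frac14$.

By (5), (6) and Lemma 3, in these rounds
$$
\Delta_t(a|h_{t+1})\le\Delta_t(a|h_t)-\tfrac{\eta_t}2\|h_{t+1}-a\|,\qquad
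\Delta_t(a|h_{t+1})\le L\|h_{t+1}-a\|.
$$
Thus $(1+\eta_t/(2L))\Delta_t(a|h_{t+1})\le\Delta_t(a|h_t)$. At least $N$ of these rounds have $\eta_t\ge\eta$. Using (3) and (7),
$$
\Delta(a|b)\le\tfrac32L\rho\Big(1+\frac{\rho}{2C_1R}\Big)^{-N}\le\frac{\eta}{m^3}\le\frac{\eta s}{1000}.
$$

Each pull has a linear payoff term of at least $\frac12\|b-a\|$ and a penalty of at most $\mu r^q$. If $\|b-a\|\ge s/1000$, waiting for the rest of the window proves the lemma.

Assume from now on that $\|b-a\|<s/1000$. Since $\Delta(a+v|b)+\Delta(a-v|b)=J(a,v)+2\Delta(a|b)$,
$$
\Delta(a+v|b)\le\eta s/200,\qquad s/2\le\|a+v-b\|\le\tfrac14. \tag{14}
$$
We show that each remaining triple can start at $b$, end at $b$, and earn at least $s/2000$. Waiting in the other rounds then completes the proof.

*Step 2: the scale of the oscillation.* Fix a remaining triple with middle round $t$. Put $\beta=\eta_t/100$ and
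$$
\delta=\sup\big\{\|w-b\|:\ \|w-b\|\le\tfrac14,\ \Delta(w|b)\le\beta\|w-b\|\big\}.
$$
By (14), $s/2\le\delta\le\frac14$.

We also need to compare consecutive mirror maps. For $j\in W$, $h\in\mathcal H\cap U$ and $y\le4\beta$,
$$
\|\nabla\Psi_j(h)-\nabla\Psi_j(b)\|_*\le y
\ \Longrightarrow\
\|\nabla\Psi_{j+1}(h)-\nabla\Psi_{j+1}(b)\|_*\le y+\beta. \tag{15}
$$
To prove this, let $\chi=\Psi_{j+1}-\Psi_j$. By (3), $0\le\Delta_\chi\le\Delta_j/m$. For $\|w-b\|\le\rho$, identity (4) and Lemma 3 give
$$
\langle\nabla\chi(h)-\nabla\chi(b),w-b\rangle\le\Delta_\chi(w|b)+\Delta_\chi(b|h)\le\frac{L\rho+2y}{m}.
$$
Hence $\|\nabla\chi(h)-\nabla\chi(b)\|_*\le\beta(100C_1R+8)/(m\rho)\le\beta$, by (7).

*Step 3: move away from $b$.* Choose $w$ in the set defining $\delta$ with $\|w-b\|\ge\delta/2$. In round $t-1$, pull toward $w$ with strength $3\beta/\eta_{t-1}\le\frac6{100}$. Comparing $h_t$ with $w$ in the proximal problem gives
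$$
3\beta\|h_t-w\|\le\Delta_{t-1}(w|b)\le\tfrac32\beta\|w-b\|.
$$
Therefore $\delta/4\le\|h_t-b\|\le3\delta/2$, and $h_t\in\operatorname{int}\mathcal H$. The constraint is inactive, so $\|\nabla\Psi_{t-1}(h_t)-\nabla\Psi_{t-1}(b)\|_*\le3\beta$.

*Step 4: collect the payoff.* Choose a unit functional $x$ with $\langle x,h_t-b\rangle=\|h_t-b\|$. In round $t$, play
$$
g_t=\frac{\nabla\Psi_t(h_t)-\nabla\Psi_t(b)+\beta x}{\eta_t}.
$$
By (15), $\|g_t\|_*\le\frac5{100}$. By monotonicity of $\nabla\Psi_t$,
$$
\langle g_t,h_t-b\rangle\ge\delta/400.
$$
The next iterate minimizes $\beta\langle x,h\rangle+\Delta_t(h|b)$ over $\mathcal H$. Comparing it with $b$ gives
$$
\Delta(h_{t+1}|b)\le\Delta_t(h_{t+1}|b)\le\beta\|h_{t+1}-b\|. \tag{16}
$$
By convexity, every $w'$ on the segment from $b$ to $h_{t+1}$ satisfies $\Delta(w'|b)\le\beta\|w'-b\|$. Thus $\min\{\frac14,\|h_{t+1}-b\|\}\le\delta$, and so $\|h_{t+1}-b\|\le8\delta$.

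*Step 5: return to $b$.* Put $\theta=\nabla\Psi_t(h_{t+1})-\nabla\Psi_t(b)$. Optimality gives $\langle\beta x+\theta,w'-h_{t+1}\rangle\ge0$ for all $w'\in\mathcal H$. Since $\langle\theta,h_{t+1}-b\rangle\ge0$, it follows that $\langle\theta,b-w'\rangle\le2\beta$. Taking the supremum over $\|w'-b\|\le\frac12$ gives $\|\theta\|_*\le4\beta$.

In round $t+1$, play
$$
g_{t+1}=\frac{\nabla\Psi_{t+1}(h_{t+1})-\nabla\Psi_{t+1}(b)}{\eta_{t+1}}.
$$
By (15) and regularity, this gradient has norm at most $\frac1{10}$. It yields $h_{t+2}=b$, and $\langle g_{t+1},h_{t+1}-b\rangle\ge0$.

Against $b$, the three linear terms sum to at least $\delta/400$. The three gradient norms sum to less than $\frac14$. Also $\|b-a\|\le\delta/500$, and all three iterates are within $9\delta$ of $a$. The payoff of the triple against $a$ is therefore at least
$$
\frac\delta{400}-\frac\delta{2000}-3\mu(9\delta)^q\ \ge\ \frac\delta{1000}\ \ge\ \frac s{2000}. \qquad\blacksquare
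$$

**Proof of Lemma 7.** For $\Psi(h)=\|h\|_p^p$ and $u,h\in\mathcal H$,
$$
c\|u-h\|^{p_+}\le\Delta_\Psi(u|h)\le C\|u-h\|^{p_-}. \tag{17}
$$
To verify this, let $D_i$ be the contribution of coordinate $i$, and put $M_i=\max\{|u_i|,|h_i|\}$. Then $\sum_iM_i^p\le2$, and coordinates with $M_i=0$ can be ignored. For $p>2$,
$$
c|u_i-h_i|^p\le D_i\le CM_i^{p-2}(u_i-h_i)^2.
$$
For $p<2$,
$$
cM_i^{p-2}(u_i-h_i)^2\le D_i\le C|u_i-h_i|^p.
$$
Summing and applying Hölder's inequality gives (17).

Let $\lambda_t>0$ and $\Lambda_t=\sum_{i\le t}\lambda_i$. Run mirror descent with this fixed map and $\eta_t=1/\Lambda_t$. Divide (5) by $\eta_t$, sum over $t$, and apply (17) and uniform convexity of the losses. With $\nu=p_-$ and $A$ the upper constant in (17), this gives
$$
n\,\mathrm{Reg}_n\le\sum_{t=1}^n\Big(\sup_{r\ge0}\{A\lambda_tr^\nu-\sigma r^q\}+C\Lambda_t^{-1/(p_+-1)}\Big). \tag{18}
$$

For the faster algorithm, center the regularization at the past iterates, as in proximal follow-the-regularized-leader [14]:
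$$
\tilde\ell_t(h)=\langle g_t,h\rangle+\lambda_t\|h-h_t\|^{p_+},\qquad
h_{t+1}=\operatorname*{argmin}_{h\in\mathcal H}\sum_{i\le t}\tilde\ell_i(h).
$$
Uniform convexity of $\|\cdot\|^{p_+}$ gives
$$
c\Lambda_t\|h_t-h_{t+1}\|^{p_+}\le\tilde\ell_t(h_t)-\tilde\ell_t(h_{t+1})\le\|h_t-h_{t+1}\|.
$$
The be-the-leader inequality now gives (18) with $\nu=p_+$ and $A=1$.

In either case, choose $\lambda_t=\sigma t^{-(q-\nu)/(qp_+-\nu)}$, so that $\Lambda_t\ge t\lambda_t$. The supremum in (18) is at most $C\lambda_t^{q/(q-\nu)}$ when $\nu<q$. The case $\nu=q$ occurs only for the second algorithm, and there the supremum is zero. Each summand is therefore at most $Ct^{-q/(qp_+-\nu)}$. Summing proves both upper bounds.

For the minimax lower bound, follow [1] and use the losses $\frac12\epsilon_t\langle x_t,h\rangle+\sigma f(h)$ with independent uniform signs. Let $x_t$ be the first coordinate functional if $p<2$, and the $t$th coordinate functional if $p>2$. Every learner has nonnegative expected loss.

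With $\bar x=\frac1n\sum_t\epsilon_tx_t$, a comparator of norm $\|\bar x\|_*^{1/(q-1)}$ achieves average loss at most $-\frac14\|\bar x\|_*^{q/(q-1)}$. Since $\mathbb E\|\bar x\|_*\ge cn^{-1/p_+}$, Jensen's inequality gives $\mathcal V_n\ge cn^{-\alpha^\star}$. ∎

## 7 Discussion

For linear losses, mirror descent needs a map that is sufficiently convex and has small range. For curved losses, the same map must also be smooth at the scale on which the optimum is being located. The exponent $\alpha$ records both requirements: $p_+$ comes from convexity and $p_-$ from smoothness. Recentering the regularizer removes the second requirement, which explains why the faster algorithm in Lemma 7 succeeds with the same gradient information.

The lower bounds concern adversarial losses, linearized updates, and maps and step sizes fixed before play. They do not cover implicit updates or parameters chosen from the observed gradients. Theorem 6 is asymptotic in $n$ and assumes nonincreasing step sizes. Theorem 8 allows arbitrary step sizes at the cost of one logarithmic factor.

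**Question 1.** Can that logarithmic factor be removed, and does Theorem 6 hold for arbitrary step sizes?

**Question 2.** Do the same lower bounds hold for every mirror map when the losses are drawn i.i.d.?
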